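\documentclass[a4paper]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\usepackage{algpseudocode}

\newcommand{\lqs}{\ensuremath{\omega\mathsf{LQS^C}}}
\newcommand{\flqsr}{\ensuremath{\mathsf{4LQS^R}}}
\newcommand{\dl}{\ensuremath{\mathcal{DL}^{\omega}}}
\newcommand{\dlfour}{\ensuremath{\mathcal{DL}^{4,\times}_{\mathbf D}}}
\newcommand{\pow}{\mathcal{P}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\KB}{\mathcal{KB}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\tower}{\textsc{Tower}}

\title{A decidable stratified syllogistic: two-variable logic with counting over full power sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We consider stratified set theory in which variables of sort $i$ range over the whole $i$-th iterated power set of a domain of individuals. The language has counting quantifiers on every sort and unquantified variables for arbitrary binary relations. We prove that satisfiability is decidable, and \tower-complete, for the formulae in which every subformula has at most two free variables besides those of the whole formula. Thus two-variable logic with counting remains decidable over the standard hierarchy of finite types.

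The fragment expresses power set, generalized union, unordered Cartesian product, and the existence of choice functions and injections, at all levels. It yields decidable ABox reasoning for a higher-order description logic, without role chains or data types, in which every set of objects of one level is an object of the next level. Finite satisfiability is undecidable. Every satisfiable formula has a model of cardinality less than $\beth_\omega$, and this bound is optimal.
\end{abstract}

\section{Introduction}

Stratified syllogistics are fragments of set theory with separate sorts for individuals, sets of individuals, collections of such sets, and so on. Cantone and Cutello proved the decidability of a three-level syllogistic with singleton, power set, and general union \cite{CC93}. Cantone and Nicolosi-Asmundo proved that of \flqsr, a four-level language with restricted universal quantifiers, by showing that it has a small model property \cite{CN13}.

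Cantone, Nicolosi-Asmundo, and Santamaria used \flqsr\ to decide Higher Order Conjunctive Query Answering (HOCQA) for the description logic \dlfour\ \cite{CNS17}. Their logic inherits the universal character of \flqsr, and does not allow existential restrictions on the right of an inclusion. They close by proposing, among other things, to find a decidable syllogistic with $n$ levels and to add generalized union to their fragment. Generalized union and existential restrictions both require an existential quantifier within the scope of a universal one. This leads to the question of whether a decidable stratified set theory can have arbitrarily many levels, arbitrary alternation of quantifiers, and enough relations to carry an expressive description logic.

On a single level the answer is given by $\mathrm{C}^2$, the two-variable fragment of first-order logic with counting, which is decidable \cite{GOR97,PST97} and \textsc{NExpTime}-complete \cite{PH05}. There are also many decidable description logics in which concepts can be instances of other concepts (cf.\ \cite{Mot07,DLR11,MRS15}). Some have a membership role \cite{KKH16} or a power-set constructor \cite{GP19}. Their semantics, however, does not require every set of objects to be an object. In \cite{GP19}, for instance, the power set of a concept consists of those subsets that happen to lie in the domain. In a stratified syllogistic all subsets are present, so that products and exponentials of cardinalities become expressible. Such arithmetic is a classical source of undecidability in set theory \cite{CCP90}, although Cartesian product with the Boolean operations alone is decidable \cite{CU26}.

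In this paper we prove that $\mathrm{C}^2$ remains decidable over the full hierarchy $D,\pow(D),\pow(\pow(D)),\ldots$, with membership and arbitrary binary relations within and between the levels. We call the resulting syllogistic \lqs\ and show that its satisfiability problem is \tower-complete (Theorem~\ref{th:main}). We derive the decidability of consistency and of HOCQA for a higher-order description logic with the same semantics (Theorem~\ref{th:dl}). The syllogistic does not contain \flqsr, whose universal prefixes can be arbitrarily long, and it has no relational composition. It becomes undecidable if only finite domains are admitted, or if inclusion between two quantified sets is added (Theorem~\ref{th:limits}).

The proof replaces the very large classes of a model, finite or not, by classes of sizes $\beth_0,\beth_1,\ldots$, and describes the result by a finite certificate. The main difficulty is to rebuild from the certificate a structure in which every subset occurs exactly once. The normal form, the separate treatment of rare elements, and the distinction between one-way and two-way links come from the literature on $\mathrm{C}^2$ \cite{GOR97,PST97,PH05}; see \cite{MW26} for a recent use of finite exceptional parts and propagation of multiplicities. The encoding of arithmetic in the lower bounds is in the spirit of \cite{CCP90}. To our knowledge, the ranking of classes and the reconstruction of the power set are new.

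\section{Preliminaries}

We work in ZFC. For a cardinal $x$ we put $\exp_0(x)=x$ and $\exp_{h+1}(x)=2^{\exp_h(x)}$, so that $\beth_h=\exp_h(\aleph_0)$. The class \tower\ consists of the problems decidable in time $\exp_{e(n)}(1)$ for some elementary function $e$. Hardness is understood with respect to elementary reductions \cite{Sch16}.

\subsection{The set-theoretic fragment \lqs}

For each $i\in\mathbb N$ there are variables $X^i,Y^i,Z^i,\ldots$ of sort $i$; those of sort $0$ are also written $x,y,z,\ldots$ For all $i,j\in\mathbb N$ there are \emph{relation variables} of sort $(i,j)$. The atomic formulae are
\[
X^i=Y^i,\qquad X^i\in X^{i+1},\qquad \langle X^i,Y^j\rangle\in R\quad(R\text{ of sort }(i,j)).
\]
Formulae are built with the propositional connectives and the quantifiers $(\exists^{\ge p}Z^i)$, with $p\ge1$ written in binary. The quantifiers $\exists$, $\forall$, $\exists^{\le p}$, and $\exists^{=p}$ are abbreviations. Relation variables are never quantified. We assume that each quantifier binds an occurrence of its variable, and that no variable occurs both free and bound. The free variables of the whole formula, including its relation variables, are its \emph{parameters}.

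A formula belongs to \lqs\ if \emph{each of its subformulae has at most two free variables that are not parameters}. The number of sorts, of parameters, and of quantifier alternations is unrestricted.

An \emph{interpretation} consists of a nonempty set $D$, its \emph{domain}, and an assignment to the parameters. Put $D_0=D$ and $D_{i+1}=\pow(D_i)$, and regard these sets as disjoint. Variables of sort $i$ range over all of $D_i$, and a relation variable of sort $(i,j)$ denotes an arbitrary subset of $D_i\times D_j$. Truth, models, and satisfiability are defined as usual.

For example, $X^1=\bigcup X^2$ and $X^2=\pow(X^1)$ are expressed by
\begin{gather*}
(\forall z)\bigl(z\in X^1\leftrightarrow(\exists Z^1)(z\in Z^1\wedge Z^1\in X^2)\bigr),\\
(\forall Z^1)\bigl(Z^1\in X^2\leftrightarrow(\forall z)(z\in Z^1\rightarrow z\in X^1)\bigr).
\end{gather*}
The unordered Cartesian product of $X^1$ and $Y^1$ is the collection of the subsets of $X^1\cup Y^1$ that have at most two elements and meet both $X^1$ and $Y^1$, so it too is expressible. One can say that $R$ is an injection, a bijection, or a choice function. Hence $|X^i|\le|Y^j|$ can be asserted by means of a new relation variable; its negation cannot be asserted in this way. All these constructs are available at every level.

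Our main result is the following. It is proved in Sections~\ref{sec:alg} and~\ref{sec:lower}.

\begin{theorem}\label{th:main}
The satisfiability problem for \lqs\ is decidable and \tower-complete. Hardness holds already for formulae that use only the sorts $0$ and $1$. Every satisfiable formula has a model whose domain is finite or has cardinality $\beth_k$ for some $k\in\mathbb N$.
\end{theorem}

\subsection{The logic $\mathcal{DL}\langle\lqs\rangle$}

The description logic $\mathcal{DL}\langle\lqs\rangle$, or \dl\ for short, has the variables of sort $i$ as \emph{names of level $i$}, and the relation variables as \emph{role names}. A name of level $i+1$ denotes an object of that level and serves also as a concept name for objects of level $i$. Concepts and roles are given by
\begin{align*}
C,C'&\longrightarrow A\mid\top_i\mid\neg C\mid C\sqcap C'\mid\{a\}\mid\exists R.\mathit{Self}\mid{\ge_p}R.C,\\
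R,R'&\longrightarrow R_0\mid\mathsf{in}_i\mid R^-\mid\neg R\mid R\sqcap R'\mid id(C)\mid C\times C',
\end{align*}
where $A$ and $a$ are names, $R_0$ is a role name, and levels must match. The concept $\top_i$ denotes $D_i$, the role $\mathsf{in}_i$ denotes membership between $D_i$ and $D_{i+1}$, and complements are taken within the relevant levels. The other constructs, and the abbreviations $\exists R.C$, $\forall R.C$, ${\le_p}R.C$, and ${=_p}R.C$, have their usual meaning. A \emph{knowledge base} is a finite set of statements $C\sqsubseteq C'$, $R\sqsubseteq R'$, $a:C$, and $(a,b):R$.

Unlike \dlfour, the logic \dl\ allows existential and number restrictions anywhere, but has no role chains, transitivity axioms, or data types. To see the effect of its semantics, consider the axioms
\begin{gather*}
\forall\mathsf{in}_0^-.\mathit{Person}\sqcap{=_3}\mathsf{in}_0^-.\top_0\sqsubseteq\exists\mathit{leader}.\top_0,\\
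\mathit{leader}\sqsubseteq\mathsf{in}_0^-,\qquad \top_0\sqsubseteq{\le_1}\mathit{leader}^-.\top_1.
\end{gather*}
They say that every set of three persons is led by one of its members, and that nobody leads two sets. They entail that there are at most four persons, since five persons form ten triples. This inference is lost if triples may be missing from the domain.

\section{ABox reasoning services for \dl-knowledge bases}

Following \cite{CNS17}, a \emph{higher order conjunctive query} $Q$ is a conjunction of expressions $C(a)$, $R(a,b)$, $a=b$, and their negations, in which query variables may take the place of names and of role names. We consider substitutions $\varsigma$ that replace the query variables by names of the same sort occurring in a knowledge base $\KB$. Such a substitution is a \emph{solution} if some model of $\KB$ satisfies $Q\varsigma$, and a \emph{certain solution} if every model does. The HOCQA problem asks for the set of solutions. Queries with one conjunct give instance checking and the retrieval of instances, role fillers, concepts, and roles.

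\begin{theorem}\label{th:dl}
Consistency of \dl-knowledge bases is \tower-complete. The solutions and the certain solutions of a higher order conjunctive query with respect to a \dl-knowledge base are computable.
\end{theorem}

\begin{proof}
Translate each concept $C$ into a formula $\theta_C(u)$ and each role $R$ into a formula $\theta_R(u,v)$ by writing out its semantics, with names as parameters. In particular, $\theta_A(u)$ is $u\in A$, $\theta_{\mathsf{in}_i}(u,v)$ is $u\in v$, and ${\ge_p}R.C$ becomes $(\exists^{\ge p}v)(\theta_R(u,v)\wedge\theta_C(v))$. This turns $\KB$ and $Q\varsigma$ into \lqs-formulae $\phi$ and $\psi$. The knowledge base is consistent if and only if $\phi$ is satisfiable. The substitution $\varsigma$ is a solution if and only if $\phi\wedge\psi$ is satisfiable, and a certain solution if and only if $\phi\wedge\neg\psi$ is not. There are finitely many substitutions, so Theorem~\ref{th:main} applies. Hardness is proved in Theorem~\ref{th:hard}. \qed
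\end{proof}

\section{An algorithm for the satisfiability problem for \lqs}\label{sec:alg}

We first reduce satisfiability to a colouring problem on $D\cup\pow(D)$. We then define finite certificates for that problem, state the procedure, and prove it correct.

\subsection{Colouring systems}

We call the elements of $D$ \emph{points} and those of $\pow(D)$ \emph{sets}. The \emph{bit} $b(x,y)$ of two elements is $1$ if one of them is a point belonging to the other, and $0$ otherwise. Given a colouring $\chi$ and partial functions $f_1,\ldots,f_m$, the \emph{pattern} of a pair $(x,y)$ of distinct elements is
\[
\bigl(\chi(x),\ \chi(y),\ \{i:f_i(x)=y\},\ \{i:f_i(y)=x\},\ b(x,y)\bigr).
\]
A \emph{system} $\Sigma$ consists of disjoint finite sets of point colours and set colours, a number $m\ge1$, a set $I(c)\subseteq\{1,\ldots,m\}$ for each colour $c$, and a set $\Theta$ of patterns closed under reversal of the pair. A \emph{solution} of $\Sigma$ consists of a nonempty set $D$, a colouring $\chi$ of points by point colours and of sets by set colours, and partial functions $f_1,\ldots,f_m$ on $D\cup\pow(D)$ without fixed points. We require that $f_i(x)$ be defined exactly when $i\in I(\chi(x))$, and that all patterns lie in $\Theta$.

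\begin{lemma}\label{le:nf}
From an \lqs-formula $\varphi$ one can compute in elementary time finitely many systems such that $\varphi$ is satisfiable if and only if one of them has a solution. Each solution yields a model of $\varphi$ whose domain is a union of colour classes of points.
\end{lemma}

\begin{proof}
Let $n$ be the largest sort in $\varphi$. We treat relation variables as binary predicates, and allow new unary predicates on each sort.

\emph{Step 1.} For each remaining parameter $X$, introduce a unary predicate $P_X$ and assert that it holds of exactly one element. Eliminate $X$ from each atom $A(X)$ by writing $(\exists v)(P_X(v)\wedge A(v))$. Replace each atom $R(u,u)$ by $(\exists v)(u=v\wedge R(u,v))$. Every subformula that begins with a quantifier now has at most one free variable. Working from the inside out, name those with one free variable by new unary predicates, and try all truth values for the closed ones. We obtain finitely many conjunctions of sentences
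\begin{equation}\label{eq:nf}
(\forall u)\bigl(\eta(u)\leftrightarrow(\exists^{\ge p}v)\,\theta(u,v)\bigr),
\end{equation}
with $\eta,\theta$ quantifier-free, such that $\varphi$ has a model over $D$ if and only if one of the conjunctions does. For a closed subformula, $\eta$ is a truth value and $u$ is a dummy variable. Binary predicates occur only with both arguments $u$ and $v$.

\emph{Step 2.} We pass from such a conjunction to one with two sorts. Assert that unary predicates $A_0,\ldots,A_n$ partition the points and that $A_0\neq\emptyset$. For $i<n$, assert that $B_i$ holds of exactly the subsets of $A_i$, and that a binary predicate $e_i$ is a bijection from $A_{i+1}$ onto $B_i$. Each old unary predicate $Q$ of sort $i$ becomes a predicate on $A_i$. If $i>0$, it also gets a twin on $B_{i-1}$, asserted to be its image under $e_{i-1}$. All these assertions need only two variables.

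If the variables of a conjunct (\ref{eq:nf}) have sorts $i$ and $i+1$, in either order, relativize them to $A_i$ and $B_i$ respectively, and use the twins on $B_i$. Otherwise the conjunct contains no membership atom, and we relativize a variable of sort $j$ to $A_j$. Each binary predicate has a fixed pair of sorts, so it is treated in the same way in all conjuncts.

A model of the old conjunction gives a model of the new one with $A_i=D_i$. Conversely, a model of the new conjunction gives bijections $\iota_i:A_i\to\pow^i(A_0)$, where $\iota_0$ is the identity and $\iota_{i+1}(a)=\iota_i[e_i(a)]$. Transporting the predicates along the $\iota_i$ and the $e_i$ gives a model of the old conjunction with domain $A_0$. By Step~1, we may again assume that all conjuncts have the form (\ref{eq:nf}).

\emph{Step 3.} For each conjunct introduce $p$ total functions $f_1,\ldots,f_p$ on $D\cup\pow(D)$. For $u$ of the right sort, require that $f_1(u),\ldots,f_p(u)$ be distinct witnesses for $\theta$ if $\eta(u)$ holds, and that every witness be among $f_1(u),\ldots,f_{p-1}(u)$ if it fails. Together these requirements have the form $(\forall u)(\forall v)\psi$, where $u,v$ range over both sorts, $\psi$ is quantifier-free, and functions occur only in atoms $f_i(u)=v$.

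Let the colour of $x$ record its sort and the truth values of all atoms in $x$ alone, including the atoms $f_i(x)=x$. Keep only the colours that satisfy $\psi(x,x)$. Delete the fixed points from the domains of the $f_i$, and define $I$ accordingly. Put a pattern in $\Theta$ if the binary predicates can be interpreted on a pair $(x,y)$ with that pattern so that $\psi(x,y)\wedge\psi(y,x)$ holds. These interpretations can be chosen independently for different unordered pairs, which proves the lemma. \qed
\end{proof}

From now on we fix a system $\Sigma$ with $r$ colours in all, and put $q=m+1\ge2$.

\subsection{Shapes, diagrams, and certificates}

A \emph{frame} consists of a finite set $N$ of \emph{named points} and a set $\B$ of point colours, called \emph{blocks}, not both empty. We identify a block with the collection of the points of that colour.

A \emph{shape} $\sigma$ consists of a set $N_\sigma\subseteq N$ and numbers $\sigma(\alpha,b)\in\{0,\ldots,q\}$, for $\alpha\in\B$ and $b\in\{0,1\}$, such that $\max_b\sigma(\alpha,b)=q$ for every $\alpha$. If $D$ is the disjoint union of $N$ and the blocks, and each block has at least $2q$ points, then every $Z\subseteq D$ has a shape, given by
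\begin{equation}\label{eq:shape}
N_\sigma=Z\cap N,\qquad\sigma(\alpha,1)=\min(q,|\alpha\cap Z|),\qquad\sigma(\alpha,0)=\min(q,|\alpha\setminus Z|).
\end{equation}
Put $w_\sigma(\alpha)=\min_b\sigma(\alpha,b)$. The \emph{weight} of $\sigma$ is $\sum_\alpha w_\sigma(\alpha)$. We say that $\sigma$ \emph{splits} $\alpha$ if $w_\sigma(\alpha)=q$, and \emph{marks} $\alpha$ if $0<w_\sigma(\alpha)<q$. A point $a\in\alpha$ is a \emph{mark} of a set $X$ of shape $\sigma$ if $\sigma(\alpha,b(a,X))<q$. On a block that is not split, a set is determined by its shape and its marks. In particular, a set of weight $0$ is determined by its shape, and a set of weight $1$ by its shape and its only mark.

Besides $f_1,\ldots,f_m$ we use auxiliary function symbols. The symbols $g_{\alpha,b,j}$, for $1\le j\le q$, select points that witness the shape of a set. The symbol $s_\sigma$, for $\sigma$ of weight $1$, sends a point to the set of shape $\sigma$ having that point as its mark. Let $\nu$ be the total number of function symbols.

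The \emph{kind} of a point is its colour, and the kind of a set is the pair formed by its colour and its shape. The following functions are \emph{due} at an element:
\begin{itemize}[topsep=2pt]
\item[-] $f_i$, for $i\in I(c)$, at an element of colour $c$;
\item[-] $g_{\alpha,b,j}$, for $j\le\sigma(\alpha,b)$, at a set of shape $\sigma$;
\item[-] $s_\sigma$, for each shape $\sigma$ of weight $1$ that marks $\alpha$, at a point of the block $\alpha$.
\end{itemize}

\begin{definition}
A \emph{diagram} is a collection of abstract points and sets, each labelled with a kind, together with a bit for each point--set pair and partial functions without fixed points, each defined only where it is due. The points outside the blocks must be exactly those of $N$. We require the following, for every set $X$ with shape label $\sigma$.
\begin{enumerate}[label=\textup{(D\arabic*)},leftmargin=*,topsep=2pt]
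\item All patterns lie in $\Theta$. The values of $g$-functions are points of blocks, and those of $s$-functions are sets.
\item For $a\in N$, we have $b(a,X)=1$ if and only if $a\in N_\sigma$.
\item Let $a\in\alpha\in\B$ and $b=b(a,X)$. If $a$ is a mark of $X$, or some function maps $X$ to $a$, then exactly one $g$-function maps $X$ to $a$, and it has the form $g_{\alpha,b,j}$.
\item We have $s_{\sigma'}(a)=X$ if and only if $\sigma'=\sigma$ and $a$ is a mark of $X$, for every shape $\sigma'$ of weight $1$ and every point $a$ of a block.
\end{enumerate}
A diagram is \emph{complete} if every function is defined wherever it is due. The \emph{extension} of $X$ is $\{a:b(a,X)=1\}$.
\end{definition}

The \emph{type} $\tp(x,y)$ of a pair of distinct elements records their kinds, their bit, and which functions map $x$ to $y$ and $y$ to $x$. Whether a pair satisfies (D1), (D3), and (D4) depends only on its type. The pair $(x,y)$ is a \emph{link} if some function maps $x$ to $y$. The link is \emph{two-way} if $(y,x)$ is also a link, and \emph{one-way} otherwise. A pair is \emph{silent} if there is no link in either direction.

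\begin{lemma}\label{le:shape}
In a complete diagram, the extension $Z$ of a set with shape label $\sigma$ satisfies \textup{(\ref{eq:shape})}. If $\sigma$ has weight $1$ and marks $\alpha$, each point of $\alpha$ is the mark of exactly one set of shape $\sigma$.
\end{lemma}

\begin{proof}
Let $X$ have label $\sigma$. By (D1) and (D3), the values $g_{\alpha,b,j}(X)$, for $j\le\sigma(\alpha,b)$, are distinct points of $\alpha$ with bit $b$. If $\sigma(\alpha,b)<q$, then by (D3) there are no other such points. With (D2) this gives (\ref{eq:shape}). The second claim follows from (D4). \qed
\end{proof}

A complete diagram gives a solution of $\Sigma$ provided that every collection of its points is the extension of exactly one of its sets. Certificates contain the information needed to achieve this.

A \emph{ranking} is a map $\rho:\B\to\{0,\ldots,r\}$. A block of rank $k$ is intended to have $\beth_k$ points. Accordingly, the rank of a shape is
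\[
\rho(\sigma)=\max\bigl(\{-1\}\cup\{\rho(\alpha):\sigma\text{ marks }\alpha\}\cup\{\rho(\alpha)+1:\sigma\text{ splits }\alpha\}\bigr).
\]

\begin{definition}\label{def:cert}
A \emph{certificate} for $\Sigma$ consists of a frame, a ranking, a finite diagram $E$, a \emph{core} $K\subseteq E$ whose points are exactly those of $N$, a \emph{seed} $S$ with $K\subseteq S\subseteq E$, and collections of \emph{prototypes} $G_0,\ldots,G_{r+1}\subseteq E\setminus K$. Call a kind \emph{ordinary} if it occurs in $E\setminus K$. Call an element \emph{$k$-low} if it lies in $K$, lies in a block of rank less than $k$, or has a shape of rank less than $k$. We require the following, for $0\le k\le r+1$.
\begin{enumerate}[label=\textup{(C\arabic*)},leftmargin=*,topsep=2pt]
\item If $c,c'$ are the colours of ordinary kinds of the same sort, possibly equal, then $(c,c',\emptyset,\emptyset,0)\in\Theta$. For each ordinary set kind $(c,\sigma)$ and each block $\alpha$ there is a bit $d$ with $\sigma(\alpha,d)=q$ and $(c,\alpha,\emptyset,\emptyset,d)\in\Theta$. We fix such a $d$ and call it the \emph{default} of the kind on $\alpha$.
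\item Every ordinary kind has at least $\nu+1$ elements in $S\setminus K$.
\item All functions due at elements of $S\cup G_k$ are defined there. Their values at elements of $S$ lie in $S\cup G_0$, and the $g$-values at elements of $S$ lie in $S$. Distinct sets of $S$ have different bits at some point of $S$. Every shape of weight $0$ occurs in $S$.
\item No element of $G_k$ is $k$-low or is the value of a function at a $k$-low element. The type of every two-way link $(x,y)$ with $x\in G_k$ is the type of some pair of elements of $G_k$.
\item $G_k$ contains a point of every block of rank at least $k$. For every shape of rank $k$ and weight at least $2$, it contains a set $X$ of that shape such that no function maps a mark of $X$ to $X$.
\end{enumerate}
\end{definition}

Let $F$ be the elementary function fixed in the proof of Theorem~\ref{th:extract}; it does not depend on $\Sigma$. Put $t_0=r+m$ and $t_{i+1}=F(t_i)$. The decision procedure is as follows.

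\medskip
\begin{algorithmic}[1]
\Procedure{Sat}{$\varphi$}
\For{each system $\Sigma$ obtained from $\varphi$ by Lemma~\ref{le:nf}}
\If{$\Sigma$ has a certificate with $|E|\le t_{r+1}$} \Return \emph{satisfiable}
\EndIf
\EndFor
\State \Return \emph{unsatisfiable}
\EndProcedure
\end{algorithmic}
\medskip

Its correctness follows from Theorems~\ref{th:extract} and~\ref{th:build} below.

\subsection{From solutions to certificates}

We need a ranking that reflects the exponential gaps between the sizes of the blocks. The next lemma provides one, for finite and infinite sizes alike.

\begin{lemma}\label{le:rank}
Let $\ell\ge1$ be an integer and let $n_\alpha>16\,\ell^{2r}$, for $\alpha\in\B$, be cardinals. There is a ranking $\rho$ such that, for all $\alpha,\gamma\in\B$ and $i,j\in\{0,1\}$,
\[
\rho(\gamma)+i<\rho(\alpha)+j\quad\Longrightarrow\quad\exp_i(n_\gamma)^\ell<\exp_j(n_\alpha).
\]
\end{lemma}

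\begin{proof}
Draw an arc of length $i-j$ from $\gamma$ to $\alpha$ whenever $\exp_j(n_\alpha)\le\exp_i(n_\gamma)^\ell$. We need $\rho(\alpha)\le\rho(\gamma)+i-j$ for each arc. If there is no cycle of negative length, let $\rho(\alpha)$ be $r$ plus the least length of a possibly empty walk ending at $\alpha$. Since $|\B|\le r$, this is a ranking as required.

Suppose that there is a negative cycle. We may assume that it has at most $r$ arcs. An arc leaving a finite cardinal leads to a finite one, so the cardinals on the cycle are all infinite or all finite.

If they are infinite, each arc gives $\exp_h(n_\alpha)\le\exp_{h+i-j}(n_\gamma)$ for all $h\ge1$. Going round the cycle with $h$ large, we get $\exp_h(n_\alpha)\le\exp_{h'}(n_\alpha)$ with $h'<h$, against Cantor's theorem.

Suppose that they are finite. For integers $y\ge2$ we have $\ell y\le y^\ell$, and hence $\exp_h(y)^\ell\le\exp_h(y^\ell)$ by induction on $h$. Start the cycle at a vertex with the least cardinal $x$. Let $x_s$ be the cardinal reached after $s$ arcs, and $h_s$ the total length of those arcs. We claim that $x_s\le\exp_{h_s}(x^{\ell^s})$ as long as $h_0,\ldots,h_s\ge0$. This is clear for $s=0$. If it holds for $s$, the next arc gives
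\[
\exp_j(x_{s+1})\le\exp_i(x_s)^\ell\le\exp_{h_s+i}\bigl(x^{\ell^{s+1}}\bigr),
\]
and the claim for $s+1$ follows if $h_{s+1}=h_s+i-j\ge0$. At the first $s$ with $h_{s+1}<0$ we have $h_s=i=0$ and $j=1$. The same inequality then gives $2^x\le2^{x_{s+1}}\le x^{\ell^r}$. This is impossible for $x>16\,\ell^{2r}$, since $\log_2x\le\sqrt x$ for $x\ge16$. \qed
\end{proof}

\begin{theorem}\label{th:extract}
If $\Sigma$ has a solution, then it has a certificate with $|E|\le t_{r+1}$.
\end{theorem}

\begin{proof}
\emph{The frame.} Fix a solution. One of the $r+1$ intervals $(t_i,t_{i+1}]$, with $i\le r$, contains the size of no colour class of points. Let $t=t_i$ for such an $i$. Let the blocks be the point colours $\alpha$ whose size $n_\alpha$ exceeds $F(t)$, and let $N$ consist of all other points. Then $r,m\le t$ and $|N|\le t^2$.

Call a quantity \emph{bounded} if it is at most $\exp_h(t)$, for an absolute constant $h$ that does not depend on $F$. The number $\nu$ and the numbers of shapes, kinds, and types are bounded. The proof uses finitely many bounded quantities. We take $F=\exp_h$, with $h\ge1$ so large that $F(t)$ exceeds all of them. In particular, every block is larger than each of these quantities.

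Give every set $X$ its shape $\sigma$ according to (\ref{eq:shape}). Let the $g_{\alpha,b,j}(X)$, for $j\le\sigma(\alpha,b)$, be distinct points of $\alpha$ with bit $b$, chosen so as to include all the values $f_i(X)$ of this description. This is possible since $m<q$. Let $s_\sigma(a)$ be the set with shape $\sigma$ and mark $a$. We obtain a complete diagram $U$ on $D\cup\pow(D)$.

\smallskip
\emph{The core.} Call a set $X$ \emph{dominant} for a block $\alpha$ if fewer than $q$ points of $\alpha$ are unconnected to $X$ by any $f_i$ in either direction. In that case all but at most $q+m$ points of $\alpha$ are mapped to $X$ by some $f_i$. If $m+1$ sets were dominant for $\alpha$, some point would be mapped to all of them by $f_1,\ldots,f_m$, which is impossible. Thus at most $rm$ sets are dominant for some block.

Let $K$ consist of $N$, the dominant sets, and the sets whose kind has at most $2\nu+1$ non-dominant elements. Its size is bounded, and every kind that occurs outside $K$ has at least $2\nu+2$ elements outside $K$.

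We check (C1). Given two such kinds, possibly equal, choose $2\nu+2$ elements of each. They form at least $(2\nu+2)(2\nu+1)$ ordered pairs of distinct elements, of which at most $2\nu(2\nu+2)$ are not silent. This gives the first part. Next, let $X\notin K$ have shape $\sigma$, and let $\alpha$ be a block. At least $q$ points of $\alpha$ are unconnected to $X$ by the $f_i$, and fewer than $q$ points of $\alpha$ are marks of $X$. The bit of an unconnected point that is not a mark can serve as the default.

\smallskip
\emph{Low elements are few.} Apply Lemma~\ref{le:rank} with $\ell=qr+1$. Let $L_k$ be the collection of the $k$-low elements of $U$. It is nonempty, as it contains the empty set. Let $\vartheta$ be the number of types, and put
\[
\Lambda=4^q(\nu+1)^{\vartheta+1}+(\nu+1)^2qr,
\]
a bounded quantity. We claim that, for $j\in\{0,1\}$,
\begin{equation}\label{eq:few}
\rho(\alpha)+j\ge k\quad\Longrightarrow\quad\Lambda\,|L_k|<\exp_j(n_\alpha).
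\end{equation}
If no block has rank less than $k$, then $L_k$ consists of $K$ and the sets of weight $0$. Hence $\Lambda|L_k|$ is bounded and (\ref{eq:few}) holds. Otherwise, let $\mu$ be the largest $\exp_i(n_\gamma)$ with $i\in\{0,1\}$ and $\rho(\gamma)+i<k$. The sets of a given shape of rank less than $k$ have at most $\mu^q$ different intersections with each block, so there are at most $\mu^{qr}$ of them. The blocks of rank less than $k$ contain at most $r\mu$ points. Thus $\Lambda|L_k|$ is at most a bounded multiple of $\mu^{qr}$. Since $\mu>F(t)$, it is at most $\mu^\ell$, and Lemma~\ref{le:rank} gives (\ref{eq:few}).

\smallskip
\emph{The prototypes.} Fix $k$. Put $V_0=L_k$, and obtain $V_{h+1}$ from $V_h$ by adding the values of all functions at its elements. Let $\mathcal T_h$ be the set of the types of the two-way links with both ends outside $V_h$. These sets decrease, so $\mathcal T_h=\mathcal T_{h+1}$ for some $h\le\vartheta$. Put $W_k=V_{h+1}$, and call the elements outside $W_k$ \emph{good}. Then
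\[
|W_k|\le(\nu+1)^{\vartheta+1}|L_k|.
\]
A good element is neither $k$-low nor a value at a $k$-low element. If $x$ is good and $(x,y)$ is a two-way link, then $y\notin V_h$, so $\tp(x,y)\in\mathcal T_h=\mathcal T_{h+1}$. For each type in $\mathcal T_{h+1}$, put in $G_k$ two good elements realizing it. Then (C4) holds, and it remains true when further good elements are added to $G_k$.

We add good elements to obtain (C5). By (\ref{eq:few}), each block of rank at least $k$ has a good point. Let $\sigma$ have rank $k$ and weight at least $2$. There are two cases.

Suppose that $\sigma$ marks no block of rank $k$. Then it splits a block $\alpha$ of rank $k-1$. Take a set of shape $\sigma$, keep $q$ members and $q$ non-members in $\alpha$, and vary it freely on the rest of $\alpha$. The shape is unchanged. Since $4^q|W_k|<2^{n_\alpha}$ by (\ref{eq:few}), one of the resulting sets is good. Its marks are $k$-low, so none of them is mapped to it.

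Suppose that $\sigma$ marks a block $\alpha$ of rank $k$. As its weight is at least $2$, there is a second mark or a split block on which a set of shape $\sigma$ can be varied. So there are distinct sets $X_0,\ldots,X_\nu$ of shape $\sigma$ with a common mark $a_0\in\alpha$. Let $P$ be the collection of all their marks; then $|P|\le(\nu+1)qr$. For $a\in\alpha\setminus P$, let $X_i^a$ be the image of $X_i$ under the transposition of $a_0$ and $a$. It has shape $\sigma$, and $a$ is its only mark outside $P$. Hence the sets $X_i^a$ are pairwise distinct. For each $a$, select one of $X_0^a,\ldots,X_\nu^a$ that is not a value at $a$. At most $\nu|P|$ of the selected sets are values at points of $P$, and at most $|W_k|$ are not good. By (\ref{eq:few}), $(\nu+1)|P|+|W_k|<n_\alpha$. So some selected set is good and is not a value at any of its marks.

\smallskip
\emph{The seed.} No block has negative rank, so $W_0$ has bounded size. It contains $K$ and all sets of weight $0$. Form $S$ from $W_0$ by first adding $\nu+1$ elements outside $K$ of each kind that occurs outside $K$. Then add the $g$-values of all the sets collected, and a separating point for each two of them. This second step adds only points. The values at elements of $S$ that lie outside $S$ are outside $W_0$, and we add them to $G_0$.

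Finally, let $E$ be the diagram induced by $U$ on $S$, the $G_k$, and the values of all functions at their elements. Conditions (C1)--(C5) hold. The size of $E$ is bounded, hence at most $F(t)\le t_{r+1}$. \qed
\end{proof}

\subsection{From certificates to solutions}

\begin{theorem}\label{th:build}
If $\Sigma$ has a certificate, then it has a solution in which each block $\alpha$ has $\beth_{\rho(\alpha)}$ points and the remaining points are those of $N$.
\end{theorem}

\begin{proof}
We build an increasing chain of diagrams. It starts with the diagram induced on $S$, grows by one element at a time, and takes unions at limits. The type of a pair is fixed when its later member is added, and never changes.

The construction has stages $k=0,\ldots,r+1$. During stage $k$ a block is \emph{low} if its rank is less than $k$, and \emph{high} otherwise. Every element added at stage $k$ is a \emph{copy} of a prototype in $G_k$ and has the same kind. By (C4), low blocks therefore receive no new points. We shall ensure the following.
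\begin{quote}
$(\dagger)$ At the end of stage $k$ the diagram is complete, has at most $\beth_k$ elements, and has exactly $\beth_k$ points in every high block.
\end{quote}
The \emph{trace} of a set is the part of its extension lying in the low blocks. A collection $T$ of points of low blocks \emph{fits} $\sigma$ if the last two equations of (\ref{eq:shape}) hold for $Z=T$ and all low $\alpha$.

\smallskip
\emph{Requests.} Let $y'$ be a copy of $y$. Each link $(y,z)$ of $E$ with $z\notin K$ gives $y'$ a \emph{request} of type $\tp(y,z)$. The request is \emph{met} by an element $z'$ when $\tp(y',z')=\tp(y,z)$, and until then it is \emph{pending}. Likewise, each link $(x,z)$ of $E$ with $x\in S$ and $z\notin S$ gives $x$ a request, which is pending at the start.

\smallskip
\emph{Adding a copy.} A copy $y'$ of $y\in G_k$ is added either as a \emph{root}, or as a \emph{child} of an element $x$, its \emph{parent}, in order to meet a pending request of $x$ of some type $\tau$. In the second case $y$ must \emph{suit} $\tau$. This means that $y$ has the kind prescribed by $\tau$ and, if $\tau$ is two-way, that $y$ has a link of the reverse type to an element of $E\setminus K$.

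If $y$ is a set, of kind $(c,\sigma)$, we are also given a collection $T$ that fits $\sigma$. If moreover $y'$ is a root, then $y$ is a set as in (C5), and we are given a collection $P$ consisting of $w_\sigma(\alpha)$ existing points from each high block $\alpha$. The types between $y'$ and the existing elements are defined as follows.
\begin{enumerate}[label=(\alph*),leftmargin=*,topsep=2pt]
\item For $z\in K$, put $\tp(y',z)=\tp(y,z)$. By (C4), no function maps $z$ to $y$.
\item If $y'$ is a child of $x$, put $\tp(x,y')=\tau$. If $\tau$ is two-way, this also meets the request of $y'$ of the reverse type.
\item Meet all one-way requests of $y'$, except those from a set to a point, by distinct elements of $S\setminus K$ other than the parent. There are at most $\nu$ requests, so (C2) allows this.
\item Let $y$ be a set, $\alpha$ a low block, and $b$ a bit. By (C3) and (D3), $y'$ has exactly $\sigma(\alpha,b)$ requests for points of $\alpha$ with bit $b$. They are one-way by (C4). Meet them by distinct points of $\alpha\cap T$ if $b=1$, and of $\alpha\setminus T$ if $b=0$. If points of this part of $\alpha$ remain, then $\sigma(\alpha,b)=q>m$. One of these requests then involves no $f_i$, so $(c,\alpha,\emptyset,\emptyset,b)\in\Theta$. Make the remaining pairs silent with bit $b$. Thus $y'$ has trace $T$.
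\item If $y'$ is a root and a set, meet its requests for marks in high blocks by the points of $P$. These requests are one-way by (C5).
\item Make all other pairs silent. For a point and a set, use the default of the set on the block of the point.
\end{enumerate}
The result is a diagram. Indeed, each new pair either has a type that occurs in $E$, or is a silent pair with a pattern in $\Theta$ that creates no mark; in (f) this is (C1). Condition (D2) follows from (a). No function is defined twice at $y'$, because each function due at $y$ belongs to exactly one request or to one pair as in (a). Among the older elements only the parent gets new function values, namely those of its pending request.

Every pending request has a prototype that suits it. A request of $y'$ left pending by (a)--(f) is either two-way, and then (C4) applies, or is a one-way request for a point of a high block, and then (C5) applies. A request of $x\in S$ comes from a link $(x,z)$ with $z\in G_0$. Then $x\notin K$ by (C4), and $z$ itself suits the request.

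\smallskip
\emph{Rounds.} A \emph{round} adds at most one root, and then meets all pending requests by adding children, in first-in first-out order. Each element has finitely many requests, so after at most $\omega$ steps the diagram is complete. Stage $0$ opens with a round without a root, which meets the requests of $S$. Apart from this, stage $k$ consists of rounds indexed by the ordinals $\xi<\beth_k$. We draw the new elements of round $\xi$ from $\{k\}\times\{\xi\}\times\omega$, so that all potential elements are known in advance.

Each such round is assigned a \emph{task}, of one of two forms.
\begin{itemize}[topsep=2pt]
\item[-] A high block $\alpha$. The root is then a copy of a point of $\alpha$ in $G_k$.
\item[-] A triple $(\sigma,T,P)$, where $\sigma$ has rank $k$ and weight at least $2$, $T$ fits $\sigma$, and $P$ is a finite collection of elements that exist before, or may be added during, this stage. Suppose that $P$ consists of $w_\sigma(\alpha)$ existing points from each high block $\alpha$, and that no existing set has shape $\sigma$, trace $T$, and $P$ as its marks in the high blocks. The root is then a copy of the set of shape $\sigma$ given by (C5), added with $T$ and $P$. Otherwise there is no root.
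\end{itemize}
There are at most $\beth_k$ tasks: at stage $0$ no block is low, and at stage $k\ge1$ the low blocks have at most $\beth_{k-1}$ points. We assign each task to $\beth_k$ rounds, and hence to arbitrarily late rounds of the stage. If there are no tasks, these rounds add nothing. This ensures $(\dagger)$. For $k\ge1$, the number of elements existing at any moment of round $\xi$ is at most $\beth_{k-1}+|\xi|<\beth_k$.

\smallskip
\emph{The trace of a child.} It remains to choose $T$ when a child is a set, of shape $\sigma$. Let $w_{\mathrm{lo}}$ and $w_{\mathrm{hi}}$ be the sums of the $w_\sigma(\alpha)$ over the low and over the high blocks. By (C4), $\rho(\sigma)\ge k$.
\begin{enumerate}[label=(T\arabic*),leftmargin=*,topsep=2pt]
\item If $w_{\mathrm{hi}}=0$, then $\sigma$ splits a block of rank $k-1$. Thus $k\ge1$ and $\beth_k$ collections fit $\sigma$. Choose one that is the trace of no existing set.
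\item If $w_{\mathrm{hi}}>0$ and $w_{\mathrm{lo}}>0$, then $k\ge1$ and infinitely many collections fit $\sigma$. The parent was added in the current round, so at this moment it belongs to only finitely many links. Choose $T$ different from the traces of all sets linked with the parent in either direction.
\item If $w_{\mathrm{lo}}=0$, choose the only collection that fits $\sigma$.
\end{enumerate}

This concludes the construction. The final diagram is complete, and each block $\alpha$ has $\beth_{\rho(\alpha)}$ points. Let $D$ be the collection of its points. We show that every $Z\subseteq D$ is the extension of exactly one set.

\smallskip
\emph{Existence.} Let $\sigma$ be the shape of $Z$. If its weight is $0$ or $1$, use (C3) and Lemma~\ref{le:shape}. Otherwise consider stage $k=\rho(\sigma)$. The shape $\sigma$ splits no high block, and marks no block of rank greater than $k$. Let $T$ be the part of $Z$ in the low blocks, and $P$ the finite collection of its marks in the high blocks. The points of $P$ lie in blocks of rank $k$, so they all exist from some round of stage $k$ onwards. A later round has the task $(\sigma,T,P)$. After that round some set has shape $\sigma$, trace $T$, and high marks $P$. By Lemma~\ref{le:shape}, its final extension is $Z$.

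\smallskip
\emph{Uniqueness.} When a point is added, its only links are with its parent and with elements of $S$. Together with (a)--(f), this gives the following.
\begin{quote}
$(\ddagger)$ Let a set $X$ be added at a stage at which $\alpha$ is high. Then every point of $\alpha$ has the default bit of $X$, except possibly the parent of $X$, its finitely many children, and the points used in (e).
\end{quote}
Suppose that distinct sets $X$ and $X'$ have the same extension. By Lemma~\ref{le:shape} they have the same shape $\sigma$, whose weight is not $1$. By (C3) they are not both in $S$. Say that $X$ was added at stage $k$, when $X'$ already existed. Since $\rho(\sigma)\ge k$, the weight is not $0$, so it is at least $2$.

If $X$ is a root, the diagram was complete just before it was added. So $X'$ already had the shape, trace, and high marks specified by the task, and $X$ would not have been added. Hence $X$ is a child.

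Suppose first that some child of $X$ is a point $a$ whose bit is $1-d$, where $d$ is the default of $X$ on the block $\alpha$ of $a$. This block is high. If $X'\notin S$, then $(\ddagger)$ applies to both sets. As $\alpha$ is infinite, they have the same default on $\alpha$. The point $a$ is later than $X'$ and is not its child, so $b(a,X')=d$, a contradiction. If $X'\in S$, all $g$-values of $X'$ lie in $S$, and so do all its marks. Since $a\notin S$, it is not a mark, and therefore $\sigma$ splits $\alpha$. Then $X'$ has bit $1-d$ at $q\ge2$ points of $\alpha\cap S$. By $(\ddagger)$, $X$ has this bit at no point of $\alpha\cap S$ other than its parent, again a contradiction.

So $X$ has no such child. For each high block $\alpha$, with default $d$, the $w_\sigma(\alpha)$ values $g_{\alpha,1-d,j}(X)$ are distinct points with bit $1-d$. By $(\ddagger)$, each of them must be the parent of $X$. Hence $w_{\mathrm{hi}}\le1$. If $w_{\mathrm{hi}}=0$, the traces of $X$ and $X'$ differ by (T1). If $w_{\mathrm{hi}}=1$, then $w_{\mathrm{lo}}\ge1$, and the parent is a mark of $X$, hence of $X'$. By (D3), $X'$ was linked with the parent when $X$ was added, so the traces differ by (T2). Both cases are impossible.

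\smallskip
We may therefore identify each set with its extension. Forgetting the shapes and the auxiliary functions, we obtain by (D1) a solution of $\Sigma$. \qed
\end{proof}

By Lemma~\ref{le:nf} and Theorems~\ref{th:extract} and~\ref{th:build}, Procedure \textsc{Sat} is correct. The same results show that a satisfiable formula has a model whose domain is a finite union of classes that are finite or have cardinality $\beth_k$, with $k\le r$.

Concerning termination and complexity, $r$ and $m$ are elementary in the length of $\varphi$, and $t_{r+1}=\exp_{O(r)}(r+m)$. The candidate certificates with at most $t_{r+1}$ elements can be enumerated and checked in time elementary in $t_{r+1}$. Hence satisfiability is in \tower. This proves all of Theorem~\ref{th:main} except hardness.

\section{Lower bounds for \lqs\ and its extensions}\label{sec:lower}

An \emph{arithmetic system} is a finite set of constraints $x=0$, $x\le y$, $z=x+y$, $z=x\cdot y$, and $z=2^x$. Equality is expressed by two inequalities, so we may assume that the unknowns in each constraint are distinct.

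\begin{lemma}\label{le:arith}
From an arithmetic system one can compute in polynomial time a \dl-knowledge base, and hence an \lqs-formula, that uses only the sorts $0$ and $1$ and has the following properties. It has a model if and only if the system has a solution in cardinals. It has a model with finite domain if and only if the system has a solution in $\mathbb N$.
\end{lemma}

\begin{proof}
Take pairwise disjoint concept names $A_x$ for individuals, one for each unknown. With a new role name $R$, the axioms
\[
R\sqsubseteq C\times C',\qquad C\sqsubseteq{=_1}R.C',\qquad C'\sqsubseteq{\le_1}R^-.C
\]
assert that $R$ is an injection from $C$ to $C'$. Two such injections assert $|C|=|C'|$. Express $x=0$ by the emptiness of $A_x$, and $x\le y$ by an injection. For a sum, a product, or an exponential, equate the cardinality of $A_z$ with that of, respectively,
\[
A_x\sqcup A_y,\qquad
\forall\mathsf{in}_0^-.(A_x\sqcup A_y)\sqcap{=_1}\mathsf{in}_0^-.A_x\sqcap{=_1}\mathsf{in}_0^-.A_y,\qquad
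\forall\mathsf{in}_0^-.A_x.
\]
In any model the cardinals $|A_x|$ solve the system. Conversely, a solution gives a model whose domain consists of disjoint sets of the given sizes and one more point. \qed
\end{proof}

We use the following bounded form of the Matiyasevich--Robinson--Davis--Putnam theorem. For every Kalm\'ar elementary relation $H(w,z)$ there are polynomials $P,P'$ with coefficients in $\mathbb N$ and a constant $c$ such that $H(w,z)$ holds if and only if $P(w,z,\vec y)=P'(w,z,\vec y)$ has a solution in natural numbers $y_i\le\exp_c(w+z)$. This follows from the provability of the theorem in $I\Delta_0+\exp$ \cite{GD82}, together with Parikh's theorem \cite{Par71}.

\begin{theorem}\label{th:hard}
Satisfiability for \lqs\ and consistency for \dl\ are \tower-hard, even with only the sorts $0$ and $1$.
\end{theorem}

\begin{proof}
It is \tower-hard to decide, given a Turing machine $w$ and a number $h$ in unary, whether $w$ halts on the empty input within $\exp_h(1)$ steps \cite{Sch16}. Apply the result just quoted to the elementary relation ``$w$ halts within $z$ steps''. An arithmetic system of polynomial size defines the numbers $w$, $z=\exp_h(1)$, and $\exp_c(w+z)$, bounds each $y_i$ by the last of these, and asserts $P=P'$. All its solutions in cardinals are finite, so it has one if and only if the machine halts in time. Now apply Lemma~\ref{le:arith}. \qed
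\end{proof}

This completes the proofs of Theorems~\ref{th:main} and~\ref{th:dl}. The last theorem shows three ways in which they cannot be improved.

\begin{theorem}\label{th:limits}
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*,topsep=2pt]
\item For every $k\in\mathbb N$, some satisfiable \lqs-formula has no model with $|D|<\beth_k$.
\item Satisfiability of \lqs-formulae over finite domains is undecidable.
\item Satisfiability is undecidable if $X^1\subseteq Y^1$ is added to the atomic formulae, with both variables allowed to be quantified.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Apply Lemma~\ref{le:arith} to a system expressing $x_0+1\le x_0$ and $x_{i+1}=2^{x_i}$, for $i<k$.

(ii) Every Diophantine equation over $\mathbb N$ can be written as an arithmetic system. The claim follows from Lemma~\ref{le:arith} and the undecidability of Hilbert's tenth problem \cite{Mat93}.

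(iii) We reduce from the problem of tiling $\mathbb N^2$, which is undecidable \cite{Ber66}. Let parameters $A_{i,j}$, for $i,j\in\mathbb Z_3$, partition the points. Let a parameter of sort $2$ consist of two-element sets, called edges, each joining some $A_{i,j}$ to $A_{i+1,j}$ or to $A_{i,j+1}$. Require each point $a\in A_{i,j}$ to lie on exactly one edge $\{a,h(a)\}$ leading to $A_{i+1,j}$, and on exactly one edge $\{a,v(a)\}$ leading to $A_{i,j+1}$. Further parameters assign a tile to each point, and we require the tiles on each edge to match. All of this is expressible in \lqs.

Now consider the sets consisting of one point from each of $A_{i,j}$, $A_{i+1,j}$, $A_{i,j+1}$, and $A_{i+1,j+1}$. Using $\subseteq$, require each such set that includes at least three edges to include at least four. Applied to $\{a,h(a),v(a),v(h(a))\}$, this gives $h(v(a))=v(h(a))$. So in any model the tiles of the points $h^x(v^y(a))$ tile $\mathbb N^2$. Conversely, a tiling gives a model with domain $\mathbb N^2$. \qed
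\end{proof}

\section{Conclusions and future work}

We have shown that two-variable logic with counting and arbitrary binary relations is decidable, and \tower-complete, over the full hierarchy of power sets. This gives a stratified syllogistic with any number of levels, generalized union, and unrestricted quantifier alternation. It also gives decision procedures for ABox reasoning in the higher-order description logic \dl. Since the algorithm is proved correct in ZFC, the satisfiability of an \lqs-formula never depends on the continuum hypothesis, although formulae can force the domain to have at least $\beth_k$ elements.

In \lqs\ a relation variable is not itself an object of the hierarchy, whereas in \flqsr\ a relation is a set of Kuratowski pairs. We do not know whether Theorem~\ref{th:main} survives this identification. It would also be useful to add data types to \dl, and to find syntactic conditions on knowledge bases under which reasoning has elementary complexity.

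\end{document}
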